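# From Curvature to Rotational Schedules: Minimax Last-Iterate Rates on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the curvature of the sphere change how step sizes should be scheduled? Graldi, Orvieto and Koloskova (2026) bound the last iterate of normalized tangent SGD for geodesically convex losses on a spherical cap. Their bound has the Euclidean order $T^{-1/2}$ and selects linear decay. We first give a strictly smaller bound for every schedule under their assumptions, which at least halves the optimized leading constant. We then show that, for Lipschitz losses and small noise, positive curvature improves the order itself. With Lipschitz constant $B$, noise level $\sigma$ and initial distance $D$, an explicit schedule reaches expected excess loss

$$
O\!\left(\frac{\sigma D+B\min\{D,(\log T)^{-1/2}\}}{\sqrt T}\right)
$$

in every dimension. A matching lower bound holds in high dimension for all randomized algorithms. Without noise, the minimax rate on the sphere is therefore $(T\log T)^{-1/2}$, which is below the Euclidean lower bound. The standard schedules miss this rate at every amplitude. Tuned linear decay and warmup-stable-decay (WSD) have worst-case order $T^{-1/2}(\log T)^{-1/4}$, and tuned cosine decay has order $T^{-1/2}(\log T)^{-1/3}$.

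## 1 Introduction

A scale-invariant loss depends only on the direction of its parameters, so training such a model is an optimization problem on the unit sphere. Graldi et al. (2026) use this observation to design schedules for the rotation of the parameters. Their main theorem bounds the last iterate for any positive schedule. At the best schedule, the bound is asymptotic to $2\sqrt{1+\theta}\,DG/\sqrt T$, where $\theta$ is the radius of the cap and $G^2$ bounds the second moment of the oracle.

In Euclidean space, linear decay achieves $DG/\sqrt T$, and no first-order method has a better dimension-free order, even without noise (Nemirovski and Yudin, 1983; Defazio et al., 2023; Zamani and Glineur, 2025). In hyperbolic space the order $T^{-1/2}$ is also optimal, with a constant that grows with the radius (Criscitiello, 2026; Wu et al., 2026). To our knowledge, all previous dimension-free guarantees for Lipschitz convex losses on the sphere have this order or worse (App. A). This leaves a basic question:

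> *Can a schedule exploit positive curvature, and how much can it gain?*

It can, because the sphere has fewer convex functions than flat space. A Euclidean convex function may vanish along a long segment and rise at full slope beside it. The classical hard instances are built from such functions. On the sphere, a Lipschitz convex function that vanishes on an arc of length $\rho$ can only rise like $w^{1+\rho^2/10}$ at distance $w$ from the midpoint. At the relevant scale $w\approx T^{-1/2}$, the slope has collapsed once $\rho\gg(\log T)^{-1/2}$. The method can therefore take large steps until it is within distance about $(\log T)^{-1/2}$ of a good point.

**Our Contributions.**

- **A sharper bound for every schedule.** Theorem 2.4(a) strictly improves the main theorem of Graldi et al. under the same assumptions. For Lipschitz losses, Theorem 2.4(b) multiplies the squared Lipschitz constant by a curvature discount that can be polynomially small in the step size.
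- **The minimax rate on the sphere.** We construct a schedule whose last iterate is optimal among all algorithms, up to an absolute constant (Theorems 3.1 and 3.2).
- **Worst-case orders of standard schedules.** We determine the noiseless orders of tuned linear, cosine and WSD schedules, and of the schedule that minimizes the earlier bound. None is minimax optimal (Theorem 4.1).

## 2 From Positive Curvature to Last-Iterate Bounds

### 2.1 Normalized Tangent Updates on a Cap

Let $\mathbb S\subset\mathbb R^m$ be the unit sphere, with angular distance $d$ and exponential and logarithm maps $\operatorname{Exp}$ and $\operatorname{Log}$. Let $\mathcal C$ be a cap with center $o$ and radius $\theta$. Given a tangent oracle vector $\tilde g_t$ at $x_t$ and a rotational coefficient $s_t>0$, the normalized step is

$$
x_t^+=\frac{x_t-s_t\tilde g_t}{\sqrt{1+s_t^2\|\tilde g_t\|^2}}.\tag{2.1}
$$

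We treat two iterations together.

- **Plain.** The cap is open, $\theta\le\pi/2$, and $x_{t+1}=x_t^+$ is assumed to stay in $\mathcal C$. This is the setting of Graldi et al.
- **Safeguarded.** The cap is closed, $\theta<\pi/2$, and $x_{t+1}=\Pi_\theta(x_t^+)$. The map $\Pi_\theta$ keeps the direction from $o$ and replaces the polar angle $a$ by $\min\{a,\pi-a,\theta\}$. It fixes $\mathcal C$, and no containment assumption is needed.

**Assumption 2.1 (Spherical stochastic model).** *The loss $L$ is convex along every shortest arc in $\mathcal C$. The coefficients $s_1,\dots,s_T>0$ and the points $x_1,x^\star\in\mathcal C$ are deterministic, with $d(x_1,x^\star)\le D$ and $0<D\le\pi$. Given the history $\mathcal F_t$ before draw $t$, the mean $g_t=\mathbb E[\tilde g_t\mid\mathcal F_t]$ is a subgradient:*

$$
L(y)\ge L(x_t)+\langle g_t,\operatorname{Log}_{x_t}y\rangle\qquad(y\in\mathcal C).
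$$

The spherical gradient of a differentiable convex loss is a subgradient. The point $x^\star$ is normally a minimizer, but Theorem 2.4 does not require this. We use one of two conditions, each imposed for all $t\le T$:

- **(M)** $\mathbb E\|\tilde g_t\|^2\le G^2$.
- **(L)** $L$ is $B$-Lipschitz on $\mathcal C$, $\|g_t\|\le B$, and $\mathbb E\|\tilde g_t-g_t\|^2\le\sigma^2$.

Condition (M) concerns only the trajectory. If the same moment bound holds at every point of the cap, then (L) holds with $B=G$ and some $\sigma\le G$.

Write $S_t=\sum_{j=t}^Ts_j$ and $M=S_1$. For the plain iteration on a differentiable loss under (M), Graldi et al. (2026, Theorem 2.3) prove

$$
\mathbb E[L(x_T)-L(x^\star)]\le\frac{D^2}{2M}+\frac{(1+\theta)G^2}{2}\left[s_T+\sum_{t<T}\frac{s_t^2}{S_{t+1}}\right].\tag{2.2}
$$

### 2.2 Convex Losses Flatten along Arcs

The following lemma fails in Euclidean space, as the distance to a line shows.

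**Lemma 2.2 (Flattening).** *Let $\theta<\pi/2$, and let $L$ be convex and $B$-Lipschitz on $\mathcal C$. Suppose that $L\le L_0$ on an arc in $\mathcal C$ with length $\rho\in(0,1]$ and midpoint $z_0$. Let $e$ be a unit vector orthogonal to the plane of the arc, and put $w_0=\rho^2\cos\theta/16$. For $0\le w\le w_0$, the point $z=\sqrt{1-w^2}\,z_0+we$ lies in $\mathcal C$, and*

$$
L(z)-L_0\le1.01\,Bw\,(w/w_0)^{\rho^2/10}.
$$

*Proof sketch.* On a thin lens over the arc, we construct a barrier that dominates $L-L_0$ on the boundary and is strictly concave in some direction at each interior point. Such a function cannot touch a convex function from above. App. B.1 gives the proof.

For $s>0$ and $0\le\rho\le1$, define the *curvature discount*

$$
\delta(s,\rho)=\min\left\{1,\;5\left(\frac{sB}{\cos\theta}\right)^{\rho^2/5}\right\},
$$

with $\delta=1$ when $\theta=\pi/2$. Flattening implies that a subgradient either is small or gives enough descent to pay for its own squared norm.

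**Lemma 2.3 (Subgradient dichotomy).** *Let $L$ be convex and $B$-Lipschitz on $\mathcal C$. Let $x,y\in\mathcal C$ satisfy $L(y)\le L(x)$ and $d(x,y)\ge\rho$, where $0<\rho\le1$. Let $g$ be a subgradient at $x$ with $\|g\|\le B$, and set $\gamma=-\langle g,\operatorname{Log}_xy\rangle/d(x,y)$. Then, for every $s>0$,*

$$
\|g\|^2\le\delta(s,\rho)B^2\qquad\text{or}\qquad s\|g\|^2\le\rho\gamma/2.
$$

App. B.2 gives the proof.

### 2.3 A Curvature-Discounted Last-Iterate Bound

**Theorem 2.4 (Last-iterate bounds for arbitrary schedules).** *Let Assumption 2.1 hold for either iteration.*

*(a) Assume (M). Put $\kappa=1+\min\{\theta,2\theta^2/3\}$, $\lambda_T=s_T$ and $\lambda_t=(\lambda_{t+1}+s_t)^2/\lambda_{t+1}$. Then*

$$
\mathbb E[L(x_T)-L(x^\star)]\le\frac{D^2}{2\lambda_1}+\frac{G^2}{2}\left[s_T+\kappa\sum_{t<T}\frac{s_t^2}{\lambda_{t+1}}\right].\tag{2.3}
$$

*(b) Assume (L). For any radii $1\ge\rho_1\ge\dots\ge\rho_T=0$, put $\delta_t=\delta(s_t,\rho_{t+1})$. Then*

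$$
\begin{aligned}
\mathbb E[L(x_T)-L(x^\star)]\le{}&\frac{D^2}{2M}+\sum_{t<T}\frac{(\rho_t-\rho_{t+1})^2}{s_t}\\
&+\frac{1+2\theta}{2}\sum_{t<T}\frac{s_t^2(\sigma^2+\delta_tB^2)}{S_{t+1}}+\frac{B^2s_T}{2}.
\end{aligned}\tag{2.4}
$$

*Proof sketch.* Part (a) transfers the moving comparator of Zamani and Glineur (2025) to the sphere, with a refined estimate of the normalization error. In part (b), the potential charges only the distance to the comparator in excess of $\rho_t$. Inside this radius, a noiseless step costs almost nothing. Outside it, Lemma 2.3 applies. The first sum in (2.4) pays for shrinking the radius to zero. Apps. B.3 and B.4 give the proofs.

Since $\lambda_t\ge\lambda_{t+1}+2s_t$, we have $\lambda_t\ge2S_t-s_T\ge S_t$. Thus (2.3) improves (2.2) term by term, and strictly in the term $s_T$.

For the linear schedule $s_t=a\max\{T-t,1\}$, the recursion gives $\lambda_t=a(T+1-t)^2$. Choosing $a=D/(G\sqrt{\kappa T^3})$ yields

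$$
\mathbb E[L(x_T)-L(x^\star)]\le\frac{\sqrt\kappa\,DG}{\sqrt T}.
$$

The radii in (2.4) belong to the analysis only. The algorithm does not use them.

> **Takeaway.** Until the iterate is close to a good point, curvature suppresses the part of the step cost that comes from the gradient. The part that comes from noise remains.

## 3 The Minimax-Optimal Rotational Schedule

In this section $T\ge4$, $\Lambda=\log T$, and $\lesssim$ hides absolute constants. Define

$$
R=\frac{\sigma D}{B}+\min\{D,\Lambda^{-1/2}\},\qquad
\varepsilon_\star=\frac{BR}{\sqrt T}=\frac{\sigma D+B\min\{D,\Lambda^{-1/2}\}}{\sqrt T}.
$$

### 3.1 Constructing the Schedule

For $1\le t\le T+1$, let $p_t\ge0$ be the unique solution of the first equation below, and define $s_1,\dots,s_T$ by the second:

$$
\frac{p_t}{D}+\frac{p_t}{p_t+R}=\frac{2(T+1-t)}{T},\qquad
s_t=\frac{p_t^2-p_{t+1}^2}{\varepsilon_\star}.\tag{3.1}
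$$

Each $p_t$ is a root of a quadratic. When $R\gg D$, the schedule is close to linear decay. When $\sigma=0$ and $D$ is fixed, it has two phases. The first half of training is approximately a linear decay with peak of order $\sqrt{\Lambda/T}/B$. The second half uses coefficients that are smaller by a factor of order $\Lambda$.

**Theorem 3.1 (Last-iterate rate).** *Let Assumption 2.1 and (L) hold, and use the schedule (3.1).*

*(a) If $\cos\theta\ge T^{-1/3}/2$ or $D\le\Lambda^{-1/2}$, then either iteration satisfies*

$$
\mathbb E[L(x_T)-L(x^\star)]\lesssim\varepsilon_\star.
$$

*(b) Let $\mathcal C$ be any open cap with $\theta\le\pi/2$. Suppose that $m\ge3$, $D\le2\theta$, and $x^\star$ is a minimizer. There is an explicit $\theta'<\theta$, depending only on $\theta,D,T$, such that the iteration safeguarded by $\Pi_{\theta'}$ and started at $\Pi_{\theta'}(x_1)$ satisfies the same bound.*

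*Proof sketch.* Apply (2.4) with $\rho_t=\frac12(\sqrt{Rp_t}-R)_+$. The cost of shrinking the radii is a convergent integral, and the discount decays exponentially in $p_t/R$. For (b), we show that removing a thin boundary layer barely changes the minimum. Apps. C.1 and C.2 give the proofs.

### 3.2 No Algorithm Has a Better Order

**Theorem 3.2 (Matching lower bound).** *Let $\mathcal C$ be an open cap with $\theta\le\pi/2$. Let $0<D\le2\theta$ and $0\le\sigma\le B\sqrt T$, and let $m$ exceed a fixed polynomial in $T$ and $1/D$. Consider any randomized algorithm that makes $T-1$ stochastic gradient queries in $\mathcal C$ and returns $z_T\in\mathcal C$. There are a $C^1$, convex, $B$-Lipschitz loss with a minimizer within distance $D$ of $o$, and an unbiased oracle with variance at most $\sigma^2$, such that*

$$
\mathbb E[L(z_T)-\min L]\gtrsim\varepsilon_\star.
$$

*For $\sigma=0$, this remains true if the oracle also returns function values.*

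*Proof sketch.* On a cap of radius $2\ell$, the positive part of a linear function becomes convex once it is raised to the power $1+64\ell^2$ and multiplied by a radial weight. For $\ell\lesssim\Lambda^{-1/2}$, this changes values of size $\ell/\sqrt T$ by only a constant factor. The classical maximum-of-coordinates construction then applies. Apps. D.1 and D.2 give the proof.

For fixed $B$ and $D$ and exact gradients, accuracy $\epsilon$ therefore has dimension-free query complexity $\Theta(\epsilon^{-2}/\log(1/\epsilon))$. If $\sigma$ is comparable to $B$, the order $T^{-1/2}$ in (2.2) cannot be improved.

> **Takeaway.** One deterministic schedule makes the last iterate minimax optimal up to a constant. Curvature replaces $D$ by $\min\{D,(\log T)^{-1/2}\}$ in the noiseless part of the rate.

## 4 Standard Schedules on the Sphere

Put $\nu_t=(T+1-t)/T$. A family of unit-sum profiles $\omega_{1:T}$ has *decay order* $k\ge1$ if some $K\ge1$, independent of $t$ and $T$, satisfies

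$$
K^{-1}\nu_t^k\le T\omega_t\le K\nu_t^k.
$$

Linear decay has order one, as does WSD without warmup and with a fixed fraction of linear cooldown. Cosine decay to zero has order two.

The profile $\omega^\star$ that minimizes (2.2) also has order one. Indeed, Graldi et al. (2026, App. C.2) show that its optimal costs satisfy $C_n^\star\asymp1/n$. With $n=T+1-t$, their formulas give tail sums $W_t^\star\asymp(C_T^\star/C_n^\star)^2$ and entries $\omega_t^\star\asymp W_t^\star C_n^\star\asymp n/T^2$.

Fix $0<D\le\theta<\pi/2$ and $\sigma=0$. Let $\mathcal E(s)$ be the worst-case value of $L(x_T)-\min L$ for the safeguarded iteration with schedule $s$. The supremum is over all dimensions, losses, starting points and subgradient choices allowed by Assumption 2.1 and (L), with $x^\star$ a minimizer.

**Theorem 4.1 (Worst-case order of a tuned profile).** *For profiles of decay order $k$ and all sufficiently large $T$,*

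$$
\inf_{M>0}\mathcal E(M\omega_{1:T})\asymp\frac{B}{\sqrt T\,(\log T)^{k/(2k+2)}},
$$

*with constants depending only on $k,K,D,\theta$.*

*Proof sketch.* The upper bound follows from (2.4). For the lower bound, a small amplitude is too slow on a nearly flat loss. A large amplitude fails on a loss that exploits only the final steps, during which the iterate moves too little for curvature to help. Apps. C.3 and D.3 give the proofs.

| Schedule, with tuned amplitude | Noiseless worst-case order |
|---|---|
| Linear, WSD, or the minimizer of (2.2) | $T^{-1/2}(\log T)^{-1/4}$ |
| Cosine | $T^{-1/2}(\log T)^{-1/3}$ |
| Schedule (3.1) | $T^{-1/2}(\log T)^{-1/2}$ |

> **Takeaway.** Linear decay is minimax optimal in Euclidean space. On the sphere without noise it is not, and cosine decay has a strictly better order.

## 5 Conclusion

We improved the last-iterate bound for rotational schedules under its original assumptions. For Lipschitz losses, we determined the dimension-free minimax rate on the sphere and a schedule that attains it. The gain in order requires noise that is small relative to the Lipschitz constant, and Theorem 3.2 shows that this requirement is necessary. The separations are logarithmic and worst-case, and we make no claim about pretraining performance. The exact leading constant in the minimax rate remains open.

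## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

- G. C. Bento, O. P. Ferreira, J. G. Melo (2017). Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. arXiv:1609.04869.
- L. Condat, P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- C. Criscitiello (2026). Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
- C. Criscitiello, N. Boumal (2023). Curvature and complexity: Better lower bounds for geodesically convex optimization. arXiv:2306.02959.
- A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- J. Graldi, A. Orvieto, A. Koloskova (2026). From learning rates to rotational schedules: Finite-horizon theory on the sphere. arXiv:2611.29579.
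- B. Grimmer, Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. COLT.
- P. Jain, D. Nagaraj, P. Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. COLT.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- F. Schaipp, A. Hägele, A. Taylor, U. Simsekli, F. Bach (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. ICML.
- B. Woodworth, N. Srebro (2017). Lower bound for randomized first order convex optimization. arXiv preprint.
- W. Wu et al. (2026). Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.
- M. Zamani, F. Glineur (2025). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
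- H. Zhang, S. Sra (2016). First-order methods for geodesically convex optimization. arXiv:1602.06053.

## A Related Work

**Last-iterate scheduling.** Jain et al. (2019) obtained the optimal Euclidean order for the last iterate. Zamani and Glineur (2025) and Defazio et al. (2023) obtained the optimal constant with linear decay. The functional in (2.2) comes from Defazio et al. and Schaipp et al. (2025), and Graldi et al. (2026) carried it to the sphere. The weights in our Theorem 2.4(a) are those of Zamani and Glineur in a different parametrization. Grimmer and Shen (2026) and Condat and Richtárik (2026) express related Euclidean arguments through Moreau envelopes. Our potential for (2.4) has that form, with the quadratic penalty switched off inside a shrinking radius.

**Curvature and complexity.** Zhang and Sra (2016) and Bento et al. (2017) prove $O(\epsilon^{-2})$ bounds for Riemannian subgradient methods, the latter in nonnegative curvature. Criscitiello and Boumal (2023) study lower bounds in hyperbolic space and the difficulty caused by the absence of affine functions. Criscitiello (2026) and Wu et al. (2026) settle the deterministic hyperbolic complexity at $\Theta(\epsilon^{-2}r/\tanh r)$ for relative accuracy $\epsilon$ and radius $r$. We know of no earlier dimension-free $o(\epsilon^{-2})$ bound for Lipschitz convex losses on the sphere.

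**Hard instances.** Our lower bounds adapt the maximum-of-coordinates construction of Nemirovski and Yudin (1983), its randomized form (Woodworth and Srebro, 2017), and the triangular construction of Harvey et al. (2019). The new ingredient is the spherical building block in Lemma D.1.

## B Geometry and Proof of the Last-Iterate Bounds

We use three standard facts, proved in Graldi et al. (2026, Apps. B.2 and B.3).

1. A cap contains the shortest arc between any two of its points.
2. For tangent vectors $v,v'$ at $x$ of norm less than $\pi$, we have $d(\operatorname{Exp}_xv,\operatorname{Exp}_xv')\le\|v-v'\|$.
3. The step (2.1) equals $\operatorname{Exp}_x(-h\tilde g)$, where $0<h\le s$ and $h\|\tilde g\|=\arctan(s\|\tilde g\|)$.

The map $\Pi_\theta$ is 1-Lipschitz. Indeed, the metric in polar coordinates is $\mathrm da^2+\sin^2\!a\,\mathrm d\varphi^2$, and $\min\{a,\pi-a,\theta\}$ is a 1-Lipschitz function of $a$ whose sine is at most $\sin a$. Both iterations therefore satisfy

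$$
d(x_{t+1},y)\le d(x_t^+,y)\qquad(y\in\mathcal C).\tag{B.1}
$$

### B.1 The Flattening Lemma

*Proof of Lemma 2.2.* Parametrize the arc at unit speed as $\Gamma(\tau)$, $|\tau|\le\rho/2$. Put $q=\rho^2/10$, $k_0=\pi/\rho$ and $f=L-L_0$. Define the lens

$$
\Omega=\left\{z(\tau,w)=\sqrt{1-w^2}\,\Gamma(\tau)+we:\ |\tau|\le\rho/2,\ 0\le w\le w_0\cos k_0\tau\right\}.
$$

Since $w\le1/16$, we have $d(z(\tau,w),\Gamma(\tau))=\arcsin w\le1.01w$.

*Step 1: the lens lies in the cap.* The point $\Gamma(\tau)$ is a nonnegative combination of the two endpoints, with coefficient sum $\cos\tau/\cos(\rho/2)$. By concavity of the cosine,

$$
\frac{\cos\tau}{\cos(\rho/2)}-1\ge\cos\tau-\cos\frac\rho2\ge\left(1-\cos\frac\rho2\right)\left(1-\frac{2|\tau|}{\rho}\right)\ge\frac{\rho^2}{15}\cos k_0\tau.
$$

The last step uses $1-\cos(\rho/2)\ge\rho^2/9$ and $\cos k_0\tau\le\frac\pi2(1-2|\tau|/\rho)$. Hence, on $\Omega$,

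$$
\langle o,z(\tau,w)\rangle\ge\cos\theta\left(1+\frac{\rho^2}{15}\cos k_0\tau\right)-1.01w\ge\cos\theta.
$$

The first inequality is strict if the cap is open. Thus $\Omega\subset\mathcal C$, and the Lipschitz bound gives $f\le1.01Bw$ on $\Omega$.

*Step 2: the barrier.* Define

$$
\Psi=1.01Bw\left(\frac{w}{w_0\cos k_0\tau}\right)^q,
$$

with $\Psi=0$ where $w=0$. This function is continuous on $\Omega$, since $0\le\Psi\le1.01Bw$. It dominates $f$ on both boundary curves.

In the interior, $\log\Psi=(1+q)\log w+A(\tau)+\text{const}$, where $A=-q\log\cos k_0\tau$. This function satisfies $A''=qk_0^2+(A')^2/q$.

The coordinates $\tau$ and $\arcsin w$ are longitude and latitude on a great two-sphere. Along a unit-speed geodesic of that sphere,

$$
\ddot w=-w,\qquad (1-w^2)\dot\tau\ \text{ is constant},\qquad(1-w^2)\dot\tau^2\le1.
$$

Put $\mu=\dot w/w$. At a given interior point, choose the direction so that $A'\dot\tau=-q\mu$. This is one linear condition on a two-dimensional tangent plane. At that point, the derivative of $\log\Psi$ is $\mu$, and

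$$
A'\ddot\tau=A'\,\frac{2w^2\mu\dot\tau}{1-w^2}=-\frac{2qw^2\mu^2}{1-w^2}\le0.
$$

Therefore

$$
\begin{aligned}
\frac{\ddot\Psi}{\Psi}&=\mu^2-(1+q)(1+\mu^2)+\left(qk_0^2\dot\tau^2+q\mu^2\right)+A'\ddot\tau\\
&\le-(1+q)+\frac{\pi^2}{10}\cdot\frac{256}{255}<0.
\end{aligned}
$$

*Step 3: comparison.* Suppose that $f-\Psi$ has a positive maximum on $\Omega$. It is attained at an interior point. Along the geodesic from Step 2, $f$ is convex and $\Psi$ is strictly concave near that point. So $f-\Psi$ is strictly convex there and cannot have a local maximum. Hence $f\le\Psi$ on $\Omega$, and $\tau=0$ gives the lemma. ∎

### B.2 The Subgradient Dichotomy

*Proof of Lemma 2.3.* The claim is trivial for $\theta=\pi/2$, so let $\theta<\pi/2$ and keep $q$ and $w_0$ from App. B.1. Let $e_1$ be the unit tangent from $x$ toward $y$. Write $g=-\gamma e_1+\beta e$, with $\beta\ge0$ and $e$ a unit vector orthogonal to $x$ and $e_1$ when $\beta>0$. The subgradient inequality and $L(y)\le L(x)$ give $\gamma\ge0$.

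We claim that, for $0<w\le w_0$,

$$
\beta w-\gamma\rho/2\le1.01Bw(w/w_0)^q.\tag{B.2}
$$

We may assume that the left side is positive. By convexity, $L\le L(x)$ on the arc of length $\rho$ from $x$ toward $y$. Let $z$ be the point of Lemma 2.2 for this arc. Then

$$
\langle g,z\rangle=\beta w-\gamma\sqrt{1-w^2}\sin(\rho/2)\ge\beta w-\gamma\rho/2>0.
$$

Since $\langle g,\operatorname{Log}_xz\rangle=\frac{d(x,z)}{\sin d(x,z)}\langle g,z\rangle$, we obtain $L(z)-L(x)\ge\langle g,z\rangle$. Lemma 2.2 now gives (B.2).

Using $w\le\rho/16$, we deduce

$$
\|g\|\le\gamma+\beta\le\frac{9\gamma\rho}{16w}+1.01B(w/w_0)^q.
$$

Suppose that the second alternative of the lemma fails, so that $\gamma\rho<2sB\|g\|$. Take $w=4sB$. If $w\le w_0$, the first term on the right is at most $\frac9{32}\|g\|$, and thus

$$
\|g\|\le1.41B\,(w/w_0)^q=1.41B\left(\frac{64}{\rho^2}\right)^{\rho^2/10}\left(\frac{sB}{\cos\theta}\right)^{\rho^2/10}.
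$$

If $w>w_0$, the same inequality follows from $\|g\|\le B$. The factor $(64/\rho^2)^{\rho^2/10}$ increases on $(0,1]$, so it is less than $1.52$. Since $(1.41\cdot1.52)^2<5$, the first alternative holds. ∎

### B.3 One-Step Progress

On a tangent space, define $F_\rho(v)=\frac12(\|v\|-\rho)_+^2$. This is half the squared distance to a ball, so it is convex with a 1-Lipschitz gradient. Its gradient at $v$ is $v$ times a scalar in $[0,1]$.

Also define $\psi(\chi)=\chi-\arctan\chi$ for $\chi\ge0$. Since $\psi'(\chi)=\chi^2/(1+\chi^2)$, this function is increasing and convex, and $\psi(\chi)\le\min\{\chi^2/4,\chi^3/3\}$.

**Lemma B.1 (Normalization error).** *Let $x,y\in\mathcal C$, $v=\operatorname{Log}_xy$ and $\chi=s\|\tilde g\|$. The step (2.1) satisfies*

$$
d(x^+,y)^2\le\|v\|^2+2s\langle\tilde g,v\rangle+\kappa\chi^2,\tag{B.3}
$$

$$
\tfrac12(d(x^+,y)-\rho)_+^2\le F_\rho(v+s\tilde g)+2\theta\psi(\chi).\tag{B.4}
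$$

*Proof.* Assume $\chi>0$, and write $\phi=\arctan\chi$ and $\psi=\chi-\phi$. We have $d(x^+,y)\le\|v+h\tilde g\|$ and $\|v\|\le2\theta$. Expanding the square gives

$$
d(x^+,y)^2\le\|v\|^2+2s\langle\tilde g,v\rangle+\phi^2+4\theta\psi.
$$

The last two terms sum to at most $(1+\theta)\chi^2$.

For the other estimate, Jensen's inequality gives $\phi=\int_0^\chi(1+u^2)^{-1}\mathrm du\ge\chi/(1+\chi^2/3)$. Equivalently, $\psi\le\chi^2\phi/3$. Hence

$$
4\theta\psi\le\tfrac23\theta^2\chi^2+6\psi^2/\chi^2\le\tfrac23\theta^2\chi^2+2\phi\psi\le\tfrac23\theta^2\chi^2+\chi^2-\phi^2.
$$

This proves (B.3).

By convexity of $F_\rho$, there is $\alpha\in[0,1]$ such that

$$
F_\rho(v+h\tilde g)-F_\rho(v+s\tilde g)\le\alpha(h-s)\langle v+h\tilde g,\tilde g\rangle\le\|v\|\psi.
$$

This proves (B.4). ∎

We will also use

$$
\min\{1,3sB/\rho\}\le\delta(s,\rho)\qquad(0\le\rho\le1),\tag{B.5}
$$

where both sides equal one at $\rho=0$. For $\rho>0$, it follows from $\min\{1,u\}\le u^{\rho^2/5}$ and $(3/\rho)^{\rho^2/5}\le3^{1/5}$.

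**Lemma B.2 (Moving the comparator).** *Let $L$ be convex and $B$-Lipschitz on $\mathcal C$. Let $x,y\in\mathcal C$, and let $g$ be a subgradient at $x$ with $\|g\|\le B$. For $s,\lambda>0$ and $\rho\in[0,1]$, there is a point $y'$ on the arc from $x$ to $y$, depending measurably on $(x,y,g)$, such that*

$$
L(y')+\frac{F_\rho(\operatorname{Log}_xy'+sg)}{\lambda}\le L(y)+\frac{(d(x,y)-\rho)_+^2}{2\lambda+3s}+\frac{s^2B^2\delta(s,\rho)}{2\lambda}.\tag{B.6}
$$

*Proof.* Write $\delta=\delta(s,\rho)$ and $v=\operatorname{Log}_xy'$.

*Case 1: $L(x)\le L(y)$ or $d(x,y)\le\rho$.* Take $y'=x$ if $L(x)\le L(y)$, and $y'=y$ otherwise. Then $L(y')\le L(y)$, $\|v\|\le\rho$ and $\langle v,g\rangle\le0$. By (B.5),

$$
\|v+sg\|-\rho\le\sqrt{\rho^2+s^2B^2}-\rho\le sB\min\{1,sB/\rho\}\le sB\delta.
$$

Since $\delta^2\le\delta$, this gives (B.6).

In the remaining cases, $L(y)<L(x)$ and $a=d(x,y)-\rho>0$. Let $\gamma\ge0$ be as in Lemma 2.3. We place $y'$ at distance $\rho+a'$ from $x$, for some $a'\in[0,a]$. Convexity and the subgradient inequality give

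$$
L(y')\le L(y)+(a-a')\gamma.
$$

We use the inequality $\lambda/(\lambda+u)^2\le1/(\lambda+2u)$, valid for $u\ge0$.

*Case 2: $\|g\|^2\le\delta B^2$.* Smoothness of $F_\rho$ gives

$$
F_\rho(v+sg)\le\tfrac12a'^2-sa'\gamma+\tfrac12s^2B^2\delta.
$$

Take $a'=a\lambda/(\lambda+s)$. The terms containing $\gamma$ cancel, and $a'^2/(2\lambda)\le a^2/(2\lambda+4s)$. This gives (B.6).

*Case 3: $\|g\|^2>\delta B^2$.* Then $\delta<1$, so $\rho>0$. Lemma 2.3 gives $s\|g\|^2\le\rho\gamma/2\le\|v\|\gamma/2$. With $u=3s/4$,

$$
\|v+sg\|^2\le\|v\|^2-2u\gamma\|v\|,\qquad\text{and hence}\qquad\|v+sg\|\le\|v\|-u\gamma.
$$

The left side of (B.6) is therefore at most $L(y)+Q$, where

$$
Q=(a-a')\gamma+\frac{(a'-u\gamma)_+^2}{2\lambda}.
$$

Take $a'=\min\{a,(\lambda+u)\gamma\}$. If $a'=(\lambda+u)\gamma$, then $Q=a\gamma-(\lambda+2u)\gamma^2/2$. Otherwise $a'=a$ and $(a-u\gamma)_+\le a\lambda/(\lambda+u)$. In both cases,

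$$
Q\le\frac{a^2}{2(\lambda+2u)}=\frac{a^2}{2\lambda+3s}.\qquad∎
$$

### B.4 From One Step to the Last Iterate

*Proof of Theorem 2.4(a).* Set $y_1=x^\star$ and $v_t=\operatorname{Log}_{x_t}y_t$. For $t<T$, define

$$
\alpha_t=\frac{s_t}{\lambda_{t+1}+s_t},\qquad y_{t+1}=\operatorname{Exp}_{x_t}\big((1-\alpha_t)v_t\big).
$$

The point $y_{t+1}$ lies in $\mathcal C$ and is $\mathcal F_t$-measurable. By convexity,

$$
L(y_{t+1})\le L(y_t)+\alpha_t\big(L(x_t)-L(y_t)\big)\le L(y_t)-\alpha_t\langle g_t,v_t\rangle.
$$

Together with $L\ge L(x_1)-\pi\|g_1\|$, this shows that each $L(y_t)$ is integrable.

By (B.1), (B.3) and conditional unbiasedness,

$$
\frac{\mathbb E\|v_{t+1}\|^2}{2\lambda_{t+1}}\le\frac{\mathbb E\|v_t\|^2}{2\lambda_t}+\alpha_t\mathbb E\langle g_t,v_t\rangle+\frac{\kappa G^2s_t^2}{2\lambda_{t+1}}.
$$

Here we used $(1-\alpha_t)^2/\lambda_{t+1}=1/\lambda_t$ and $s_t(1-\alpha_t)/\lambda_{t+1}=\alpha_t$. Add the two inequalities in expectation and sum over $t<T$. The inner products cancel. Finally,

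$$
L(x_T)\le L(y_T)+\|g_T\|\|v_T\|\le L(y_T)+\frac{\|v_T\|^2}{2\lambda_T}+\frac{s_T\|g_T\|^2}{2},
$$

and $\mathbb E\|g_T\|^2\le G^2$. This proves (2.3). ∎

*Proof of Theorem 2.4(b).* Set $y_1=x^\star$. Obtain $y_{t+1}$ from Lemma B.2 applied to $(x_t,y_t,g_t)$, with $s=s_t$, $\lambda=S_{t+1}$ and $\rho=\rho_{t+1}$. This point is $\mathcal F_t$-measurable. Define the bounded random variables

$$
V_t=L(y_t)+\frac{(d(x_t,y_t)-\rho_t)_+^2}{2S_t}.
$$

*Step 1: separate the noise.* Let $\xi=\tilde g_t-g_t$ and $v=\operatorname{Log}_{x_t}y_{t+1}$. Smoothness and $\mathbb E[\xi\mid\mathcal F_t]=0$ give

$$
\mathbb EF_{\rho_{t+1}}(v+s_t\tilde g_t)\le\mathbb EF_{\rho_{t+1}}(v+s_tg_t)+\tfrac12s_t^2\sigma^2.
$$

The properties of $\psi$ give

$$
\psi(s_t\|\tilde g_t\|)\le\tfrac12\psi(2s_tB)+\tfrac12\psi(2s_t\|\xi\|)\le\tfrac12s_t^2\left(B^2\min\{1,\tfrac83s_tB\}+\|\xi\|^2\right).
$$

By (B.5), the minimum is at most $\delta_t$. Combining (B.1), (B.4) and (B.6), we obtain

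$$
\mathbb EV_{t+1}\le\mathbb E\left[L(y_t)+\frac{(d(x_t,y_t)-\rho_{t+1})_+^2}{2S_t+s_t}\right]+\frac{(1+2\theta)s_t^2(\sigma^2+\delta_tB^2)}{2S_{t+1}}.
$$

*Step 2: pay for the change of radius.* By Cauchy–Schwarz,

$$
\frac{(a+b)^2}{2S_t+s_t}\le\frac{a^2}{2S_t}+\frac{b^2}{s_t}.
$$

Take $a=(d(x_t,y_t)-\rho_t)_+$ and $b=\rho_t-\rho_{t+1}$. The bracket in Step 1 is then at most $V_t+(\rho_t-\rho_{t+1})^2/s_t$.

*Step 3: telescope.* We have $V_1\le L(x^\star)+D^2/(2M)$. Since $\rho_T=0$ and $S_T=s_T$,

$$
L(x_T)\le L(y_T)+B\,d(x_T,y_T)\le V_T+\tfrac12B^2s_T.
$$

Summing over $t<T$ proves (2.4). ∎

## C Proofs for Schedule Optimization

### C.1 The Minimax Schedule

*Proof of Theorem 3.1(a).* Write $\varepsilon=\varepsilon_\star$, $H(p)=p/D+p/(p+R)$ and $\Delta_t=p_t-p_{t+1}$.

*Step 1: properties of the schedule.* We have $p_{T+1}=0$, $D\le p_1\le2D$ and $S_t=p_t^2/\varepsilon$. Since $H$ is increasing and concave, $H'(p_t)\Delta_t\le2/T$. Thus

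$$
\Delta_t\le\frac2T\min\left\{D,\ R\left(1+\frac{p_t}{R}\right)^2\right\}.\tag{C.1}
$$

From $H(p_T)=2/T\le H(R)$ and $H(p)\le2p/\min\{D,R\}$, we get $\min\{D,R\}/T\le p_T\le R$. Also $D/R\le\pi\sqrt\Lambda$.

We claim that $p_t\lesssim p_{t+1}$ for $t<T$. If $p_t\le R$, then $\Delta_t\le8\min\{D,R\}/T\le8p_{t+1}$. If $p_t>R$ and $p_t>2p_{t+1}$, then $R/2<\Delta_t\le2D/T$, which forces $T<4D/R\le4\pi\sqrt\Lambda$. In that case $T$ and $D/R$ are bounded by an absolute constant, so $\Delta_t\lesssim\min\{D,R\}/T\le p_{t+1}$. The claim follows, and it gives

$$
\frac{s_t^2}{S_{t+1}}=\frac{\Delta_t^2(p_t+p_{t+1})^2}{\varepsilon p_{t+1}^2}\lesssim\frac{\Delta_t^2}{\varepsilon}.\tag{C.2}
$$

*Step 2: the radii.* Put $\varrho(p)=\frac12(\sqrt{Rp}-R)_+$ and $\rho_t=\varrho(p_t)$. These radii are nonincreasing, $\rho_T=0$, and $\rho_t\le p_t/8<1$. By Cauchy–Schwarz,

$$
(\rho_t-\rho_{t+1})^2\le(p_t^2-p_{t+1}^2)\int_{p_{t+1}}^{p_t}\frac{\varrho'(p)^2}{2p}\,\mathrm dp.
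$$

Consequently,

$$
\sum_{t<T}\frac{(\rho_t-\rho_{t+1})^2}{s_t}\le\varepsilon\int_R^\infty\frac{R}{32p^2}\,\mathrm dp=\frac{\varepsilon}{32}.
$$

*Step 3: the undiscounted terms.* We have $D^2/(2M)\le\varepsilon/2$. By (C.1), $p_T\le8R/T$, so $B^2s_T\le64\varepsilon/T$. By (C.1), (C.2) and $\sigma D\le BR$,

$$
\sigma^2\sum_{t<T}\frac{s_t^2}{S_{t+1}}\lesssim\frac{\sigma^2D^2}{T\varepsilon}\le\varepsilon.
$$

If $D\le\Lambda^{-1/2}$, then $D\le R$. The same calculation then applies with $B$ in place of $\sigma$, which finishes this case.

*Step 4: the discounted term.* Otherwise $R^2\Lambda\ge1$ and $\cos\theta\ge T^{-1/3}/2$. Since $Bs_t\le8D^2/(R\sqrt T)\le8\pi^2\sqrt{\Lambda/T}$, we have $Bs_t/\cos\theta\lesssim T^{-1/10}$. The exponent $\rho_{t+1}^2/5$ is at most one, so

$$
\delta_t\lesssim\exp\left(-\frac{\rho_{t+1}^2}{50R^2}\right)=\exp\left(-\frac{(\sqrt{p_{t+1}/R}-1)_+^2}{200}\right)\lesssim\left(1+\frac{p_t}{R}\right)^{-4}.
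$$

By (C.1), $\delta_t\Delta_t^2\lesssim R^2/T^2$. Hence

$$
B^2\sum_{t<T}\frac{\delta_ts_t^2}{S_{t+1}}\lesssim\frac{B^2R^2}{T\varepsilon}=\varepsilon.
$$

Every term of (2.4) is now $O(\varepsilon)$. ∎

### C.2 Caps up to the Hemisphere

*Proof of Theorem 3.1(b).* Put $\eta_0=T^{-1/3}<\pi/4$, and choose

$$
\theta'=\begin{cases}\theta-D/T,&D\le\Lambda^{-1/2},\\ \min\{\theta-D/T,\ \pi/2-\eta_0\},&D>\Lambda^{-1/2}.\end{cases}
$$

Write $\Pi=\Pi_{\theta'}$. Since $d(\Pi x_1,\Pi x^\star)\le D$ and $\sin\eta_0\ge\eta_0/2$, part (a) applies on the closed cap of radius $\theta'$ with comparator $\Pi x^\star$. It remains to show that $L(\Pi x^\star)-L(x^\star)\lesssim\varepsilon_\star$.

If $\theta'=\theta-D/T$, this difference is at most $BD/T\lesssim\varepsilon_\star$.

Otherwise we may assume that $x^\star=\sin\eta\,o+\cos\eta\,e_1$, with $0<\eta<\eta_0$ and $e_1$ a unit vector orthogonal to $o$. Choose a unit vector $e_2$ orthogonal to both, and consider the hexagon

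$$
z_j=\sin\eta\,o+\cos\eta\left(\cos\frac{j\pi}{3}\,e_1+\sin\frac{j\pi}{3}\,e_2\right)\in\mathcal C,\qquad0\le j\le6.
$$

The midpoint of $z_{j-1}$ and $z_{j+1}$ lies on the meridian of $z_j$, at latitude $\arctan(2\tan\eta)\in[\eta,2\eta]$. Hence

$$
L(z_j)\le\tfrac12\big(L(z_{j-1})+L(z_{j+1})\big)+B\eta.
$$

So $L(z_j)-B\eta\,j(6-j)$ is a convex sequence. Since $z_0=z_6=x^\star$, it follows that $L(z_3)\le L(x^\star)+9B\eta$.

The arc from $x^\star$ to $z_3$ has length $\pi-2\eta>1$. It passes through $\Pi x^\star$ at distance less than $\eta_0$ from $x^\star$. Convexity gives

$$
L(\Pi x^\star)-L(x^\star)\le9BT^{-2/3}\lesssim\varepsilon_\star,
$$

because $R\ge\Lambda^{-1/2}$ in this case. ∎

### C.3 Upper Bounds for Fixed Profiles

*Proof of the upper bound in Theorem 4.1.* Here and in App. D.3, constants may depend on $k,K,D,\theta$, and $T$ is large. Rescaling the loss and the amplitude, we may take $B=6$. Put

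$$
\nu_*=\Lambda^{-1/(k+1)},\qquad\varepsilon=\sqrt{\nu_*^k/T}=T^{-1/2}\Lambda^{-k/(2k+2)}.\tag{C.3}
$$

Take $M=1/\varepsilon$ and $\rho_t=\Lambda^{-1/2}(\sqrt{\nu_t/\nu_*}-1)_+$. These radii are admissible, because $\Lambda\nu_*\ge1$ and $T\nu_*\ge1$. We have $s_t\asymp M\nu_t^k/T$, and $S_{t+1}\asymp M\nu_t^{k+1}$ for $t<T$. The first and last terms of (2.4) are $O(\varepsilon)$.

The difference $\rho_t-\rho_{t+1}$ vanishes unless $\nu_t>\nu_*$, and it is at most $1/(T\sqrt{\Lambda\nu_*\nu_t})$. Hence

$$
\sum_{t<T}\frac{(\rho_t-\rho_{t+1})^2}{s_t}\lesssim\frac{1}{\Lambda MT\nu_*}\sum_{\nu_t>\nu_*}\nu_t^{-k-1}\lesssim\frac{1}{\Lambda M\nu_*^{k+1}}=\varepsilon.
$$

For large $T$, we have $Bs_t/\cos\theta\le T^{-1/3}$. Using $\nu_{t+1}\ge\nu_t/2$ and $(\sqrt u-1)_+^2\ge u/2-1$, we obtain $\delta_t\lesssim e^{-\nu_t/(60\nu_*)}$. Therefore

$$
\sum_{t<T}\frac{\delta_ts_t^2}{S_{t+1}}\lesssim\frac{M}{T^2}\sum_{t<T}\nu_t^{k-1}e^{-\nu_t/(60\nu_*)}\lesssim\frac{M\nu_*^k}{T}=\varepsilon.\qquad∎
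$$

## D Hard Losses on the Sphere

### D.1 Convex Building Blocks

Write $r(z)=d(z,o)$. This function is convex on the open hemisphere centered at $o$. For $0<\ell\le1/8$, put $q=64\ell^2\le1$ and $U=\{z:r(z)\le2\ell\}$. For $h\in\mathbb R^m$, define

$$
f_h(z)=\langle h,z\rangle_+^{1+q}\,e^{4(1-\langle o,z\rangle)}.
$$

**Lemma D.1 (Spherical building block).** *Suppose that $\|h\|\le3/2$ and $|\langle h,o\rangle|\le\ell$. On $U$, the function $f_h$ is $C^1$, convex and $6$-Lipschitz, and $0\le f_h\le5\ell$.*

*Proof.* Put $w=\langle h,z\rangle$ and $A=4(1-\langle o,z\rangle)$. On $U$, we have $w\le4\ell\le1/2$ and $e^A\le e^{1/8}$, so $f_h\le5\ell$. The function is $C^1$ because $q>0$. Where $w>0$, its spherical gradient is

$$
\nabla f_h=\beta(h-wz)-4f_h\,(o-\cos r\,z),\qquad\beta=(1+q)w^qe^A\le2.3.\tag{D.1}
$$

Its norm is at most $3.45+40\ell^2<6$.

Along a unit-speed geodesic in $U$, we have $\ddot w=-w$, $|\dot A|\le8\ell$ and $\ddot A\ge4\cos(1/4)>3$. Where $w>0$, put $\mu=\dot w/w$. Minimizing over $\mu$ gives

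$$
\frac{\ddot f_h}{f_h}=\big((1+q)\mu+\dot A\big)^2-(1+q)(1+\mu^2)+\ddot A\ge\ddot A-(1+q)-\frac{\dot A^2}{q}>0.
$$

Elsewhere $f_h$ vanishes. Since it is $C^1$, it is convex. ∎

On the boundary of $U$, the function $6(r-\ell)$ equals $6\ell$ and exceeds every such $f_h$. Hence the maximum of $6(r-\ell)$ and finitely many blocks extends by $6(r-\ell)$ outside $U$. The extension is locally convex and locally $6$-Lipschitz, so it has both properties on the whole open hemisphere.

To obtain differentiable losses, we use a smoothed maximum. For $\eta>0$, define

$$
\operatorname{smax}(a,b)=\begin{cases}\max\{a,b\},&|a-b|\ge\eta,\\[4pt] \dfrac{a+b}{2}+\dfrac{(a-b)^2+\eta^2}{4\eta},&|a-b|<\eta.\end{cases}
$$

This function is convex and $C^1$. Its partial derivatives are nonnegative and sum to one, and $\max\le\operatorname{smax}\le\max+\eta$.

Let $N\ge1$ satisfy $q\log N\le1$, and let $u_1,\dots,u_N$ be orthonormal vectors in $o^\perp$. Put

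$$
\alpha=\frac{\ell}{\sqrt N},\qquad\zeta=\frac{\alpha}{10N},\qquad\eta=\left(\frac{\alpha}{16N}\right)^2,\qquad h_i=u_i+\alpha\left(1-\frac{i}{2N}\right)o.
$$

Define $L_0=6(r-\ell)$. For $i\ge1$, set $L_i=\operatorname{smax}(L_{i-1},f_{h_i})$ on $U$ and $L_i=L_0$ outside $U$. Near the boundary of $U$, all $L_i$ equal $L_0$. Near $o$, we have $L_1=f_{h_1}$. So each $L_i$ with $i\ge1$ is $C^1$, convex and $6$-Lipschitz on the open hemisphere. It depends only on $u_1,\dots,u_i$.

**Lemma D.2 (Hard family).** *The loss $L_N$ has a minimizer in $U$. For every $z$ in the open hemisphere:*

*(i) if $\langle u_N,z\rangle\ge-\zeta$, then $L_N(z)-\min L_N\ge\alpha/240$;*

*(ii) if $1\le t\le N$ and $|\langle u_j,z\rangle|\le\zeta$ for all $j\ge t$, then $L_N=L_t$ near $z$.*

*Proof.* At the unit vector proportional to $o-\alpha\sum_iu_i$, we have $r<\ell$ and every block vanishes. The value of $L_N$ there is at most $N\eta\le\alpha/240$. Outside $U$, we have $L_N\ge6\ell$. So a minimizer lies in $U$, and (i) and (ii) hold outside the interior of $U$.

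Now let $z$ lie in the interior of $U$, where $\langle o,z\rangle\ge0.96$.

In (i), we have $\langle h_N,z\rangle\ge\alpha/3$. Since $\ell^2\log(1/\ell)$ increases on $(0,1/8]$, we have $\ell^q\ge1/8$. Thus

$$
(\alpha/3)^q=3^{-q}\ell^qN^{-q/2}\ge\frac{e^{-1/2}}{24}\ge\frac1{40}.
$$

It follows that $L_N(z)\ge\alpha/120$, which proves (i).

In (ii), for $j>t$ we have $\langle h_j,z\rangle>0$ and

$$
\langle h_t-h_j,z\rangle\ge\frac{0.96\,\alpha}{2N}-2\zeta\ge\frac{\alpha}{4N}.
$$

The function $w\mapsto w^{1+q}$ is superadditive, so $f_{h_t}(z)-f_{h_j}(z)\ge(\alpha/4N)^2>\eta$. Since $L_t\ge f_{h_t}$, the later smoothed maxima leave $L_t$ unchanged near $z$. ∎

### D.2 The Minimax Lower Bound

*Proof of Theorem 3.2.* We obtain the two terms of $\varepsilon_\star$ separately. The larger is at least half of their sum. In both constructions $2\ell\le D/4<\theta$, so $U\subset\mathcal C$ and a minimizer lies within distance $D$ of $o$.

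*Step 1: the noiseless term.* Take $N=T$, $\ell=\frac18\min\{D,\Lambda^{-1/2}\}$ and $m\ge T+2T^2/\zeta^2$. Draw $u_1,\dots,u_T$ as a uniformly random orthonormal frame in $o^\perp$. The loss is $BL_T/6$.

Consider an auxiliary run in which query $z_t$ is answered with the value and gradient of $BL_t/6$. Then $z_t$ depends only on $u_1,\dots,u_{t-1}$ and the random seed of the algorithm. This also holds for the output $z_T$. Given these variables, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $m-t$. Hence

$$
\mathbb E\langle u_j,z_t\rangle^2\le\frac1{m-T}.
$$

By Markov's inequality and a union bound, with probability at least $1/2$ we have $|\langle u_j,z_t\rangle|\le\zeta$ for all $1\le t\le j\le T$.

On this event, Lemma D.2(ii) shows inductively that the auxiliary run is also the run on $BL_T/6$. Lemma D.2(i) then applies to its output. The expected excess loss, averaged over frames, is therefore $\gtrsim B\ell/\sqrt T$. Some fixed frame attains at least this average.

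*Step 2: the noise term.* Let $\sigma>0$. Take $N=1$, $\ell=D/32$, and $u_1=\pm e$ with a uniformly random sign, where $e\perp o$ is a fixed unit vector. Put $b=\sigma/\sqrt{2T}\le B$ and $L=bL_1/6$.

Independently at each query, the oracle returns $2T\,\nabla L$ with probability $1/(2T)$ and zero otherwise. It is unbiased, and its variance is at most $2Tb^2=\sigma^2$.

With probability at least $1/2$, every query receives the zero outcome. Conditional on this event, the output is independent of the sign, so $\langle u_1,z_T\rangle\ge0$ with probability at least $1/2$. By Lemma D.2(i), one of the two signs gives expected excess loss $\gtrsim b\ell\gtrsim\sigma D/\sqrt T$. ∎

### D.3 Lower Bounds for Fixed Profiles

*Proof of the lower bound in Theorem 4.1.* Keep $B=6$ and the notation (C.3). Fix any amplitude $M>0$, and put $a=M/T$.

*Step 1: small amplitudes.* Suppose that $M\le1/\varepsilon$. Take $L=br$ with $b=\min\{6,D/(2M)\}$, and start at distance $D$ from $o$. The total movement is at most $Mb\le D/2$. The final excess loss is therefore at least $bD/2\gtrsim\varepsilon$.

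From now on, let $M>1/\varepsilon$ and $n=\lfloor T(\varepsilon/a)^{1/k}\rfloor$. Then

$$
n\le T\nu_*<T,\qquad n\varepsilon^2\le1/\Lambda.\tag{D.2}
$$

*Step 2: the case $n=0$.* Here $s_{T-1}\gtrsim\varepsilon$. Take $L=6r$ and $x_1=o$. Return the zero subgradient before step $T-1$, and a subgradient of norm $6$ at that step. The excess loss is $6\min\{\theta,\arctan(6s_{T-1})\}\gtrsim\varepsilon$.

*Step 3: the loss for $n\ge1$.* Denote $s_{T-n},\dots,s_{T-1}$ by $b_1,\dots,b_n$. Since $a(n/T)^k\le\varepsilon<a((n+1)/T)^k$, the decay condition gives

$$
b_j\le2^kK\varepsilon,\qquad\sum_jb_j\gtrsim n\varepsilon,\qquad b_i\le K^2b_j\quad(i\ge j).
$$

Take $\ell=3\cdot2^kK/\sqrt\Lambda$. For large $T$, we have $\varepsilon\le\ell\le1/8$ and $2\ell<\theta$. By (D.2), $3(\sum_jb_j^2)^{1/2}\le\ell$. The number $c_1=T^{-q}/2$ depends only on $k$ and $K$. Put $\mu=c_1/(10K^2)$.

Choose orthonormal vectors $u_1,\dots,u_{n+1}$ in $o^\perp$, and define

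$$
v_0=0,\qquad v_i=\frac\mu n\sum_{j<i}u_j-u_i\quad(1\le i\le n+1),\qquad h_i=\varepsilon o+v_i.
$$

Let $L$ be the maximum of $6(r-\ell)$ and $f_{h_0},\dots,f_{h_{n+1}}$, extended outside $U$ as in App. D.1. In the interior of $U$, the gradient of any active block is a subgradient of $L$.

At $o$, all blocks equal $\varepsilon^{1+q}$ and $\nabla f_{h_0}=0$. So $o$ minimizes $L$, and it minimizes $f_{h_0}$ on $U$. Start at $o$ and return the zero subgradient before step $T-n$. In the step with coefficient $b_i$, return $\nabla f_{h_i}$.

*Step 4: the trajectory.* We prove by induction on $i\le n+1$ that, after $i-1$ of these steps, the iterate $z$ is proportional to $o+\xi$, where

$$
\xi=\sum_{j<i}\xi_ju_j,\qquad\tfrac12c_1b_j\le\xi_j\le3b_j.\tag{D.3}
$$

Given (D.3), we have $r(z)\le\|\xi\|\le\ell$. For every index $l$,

$$
\langle v_l,\xi\rangle\le\frac\mu n\sum_{j<i}\xi_j=\langle v_i,\xi\rangle.
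$$

Thus block $i$ is active, and the oracle answer is valid.

Moreover, $w=\langle h_i,z\rangle$ satisfies $1/T\le\varepsilon/2\le w\lesssim\varepsilon$. Hence $f_{h_i}(z)\lesssim\varepsilon$, and the coefficient $\beta$ in (D.1) lies in $[2c_1,2.3]$. For $i\le n$, (D.1) gives

$$
z-b_i\nabla f_{h_i}=\big(1+O(\varepsilon^2)\big)z+O(\varepsilon^2)\,o-\beta b_iv_i,
$$

where both error terms are scalars. Dividing by the component along $o$, we find that the step replaces $\xi$ by

$$
\big(1+O(\varepsilon^2)\big)\xi-\beta_ib_iv_i,\qquad\beta_i\in[c_1,2.5].
$$

By (D.2), any product of at most $n$ of these scalar factors lies in $[0.9,1.1]$ for large $T$.

Coordinate $j$ is created with value $\beta_jb_j$. Each later step multiplies it by one such factor and subtracts a positive amount of at most $2.5K^2\mu b_j/n$. The coordinate therefore stays between $(0.9c_1-2.75K^2\mu)b_j\ge c_1b_j/2$ and $2.75b_j$. This proves (D.3). It also shows that the safeguard is never active.

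*Step 5: the final loss.* At $x_T$, (D.3) gives

$$
\langle v_{n+1},\xi\rangle=\frac\mu n\sum_j\xi_j\ge c_2\varepsilon
$$

for a constant $c_2>0$. Hence

$$
L(x_T)\ge f_{h_{n+1}}(x_T)\ge(1+c_2)f_{h_0}(x_T)\ge(1+c_2)\varepsilon^{1+q}.
$$

Since $\min L=\varepsilon^{1+q}$ and $\varepsilon^q\ge2c_1$, the excess loss is at least $2c_1c_2\varepsilon$. ∎
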